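\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\lrule}{\leftarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Dropping the Oracle:\\ Compact Encodings of Parity Games with Normal Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stable-unstable semantics lets one normal logic program call another as an oracle. One of its first applications was a linear-size encoding of parity games. That problem lies in NP, so the oracle can be removed, and we ask what removing it costs. We show that the winning positional strategies of a game with $n$ nodes, $m$ arcs and $d$ priorities can be encoded by a single ground normal program of size $O(\min\{m+n\log n,\,dm\})$. Thus linear size needs no oracle if the average degree is at least $\log n$ or if $d$ is bounded. The main tool is a linear translation of order constraints, including equality, into normal programs. We then consider guarded non-ground programs, whose ground size is at most proportional to their length times $m$. The shortest guarded program that handles all games with at most $n$ nodes has length $\Theta(1)$ if it may use an oracle, $\Theta(\log n)$ if it is normal, and $\Theta(\log^2 n)$ if it is tight. In this class, the oracle and positive recursion therefore save one logarithmic factor each. The lower bounds rest on no complexity assumption, but they apply to guarded programs only.
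\end{abstract}

\noindent\textbf{Keywords:} stable-unstable semantics, parity games, succinctness, guarded logic programs

\section{Introduction}

In answer set programming (ASP), a search problem is described by a program whose stable models represent its solutions. Normal programs suffice for problems in NP. To reach further, \citet{BJT16} introduced \emph{combined programs}, in which a generating program proposes a solution and a testing program must fail to refute it. A related design underlies ASP with quantifiers \citep{ART19}.

Bogaerts et al.\ give three applications. Two of them are $\Sigma^P_2$-complete, which explains why they use an oracle. The third, finding a winning strategy in a parity game, is in NP. Here the case for the oracle rests on clarity and on size: the combined program is linear in the game, whereas the SAT encodings known at the time were not. The same paper argues that inductive definitions give logic programs an advantage in size over classical formulas. Both arguments compare particular encodings. They leave open how much of the saving is due to the oracle, how much is due to inductive definitions, and how much could be had with neither.

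In this paper, we address this question in two settings. Let $n$, $m$ and $d$ be the numbers of nodes, arcs and distinct priorities of a game.

In the first setting, a ground program is built for each game. We construct a normal program of size
\[
O(\min\{m+n\log n,\;dm\})
\]
whose stable models yield exactly the winning positional strategies. The best bound without an oracle that we can derive from earlier work is $O(m\log n\log d)$, except for very dense games. Our bound is linear when $m\ge n\log n$ and when $d$ is fixed. It rests on a general fact: a normal program can guess, copy and compare numbers at constant cost per operation, however large the numbers are.

In the second setting, one non-ground program must serve all games with at most $n$ nodes. We require it to be \emph{guarded}, which roughly means that each rule inspects one input fact at a time. After minor rewriting, the encoding of Bogaerts et al.\ has this form. The length of a guarded program bounds its grounding cost per input fact, and we determine the optimal length up to constant factors.
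\begin{center}
\begin{tabular}{l|cc}
 & without positive recursion & with positive recursion\\ \hline
without an oracle & $\Theta(\log^2 n)$ & $\Theta(\log n)$\\
with an oracle & $\Theta(1)$ & $\Theta(1)$
\end{tabular}
\end{center}
The lower bounds hold even if the program only has to determine the winner. We prove no superlinear lower bound for arbitrary ground programs.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:order} translates order constraints into normal programs, and Section~\ref{sec:ground} applies the translation to parity games. Guarded programs and their upper bounds are the subject of Section~\ref{sec:guarded}. We prove the lower bounds in Section~\ref{sec:lower} and conclude in Section~\ref{sec:concl}.

\section{Related Work}\label{sec:related}

\citet{HKLN12} encode parity games in difference logic and in SAT using the progress measures of \citet{J00}. \citet{BJT16} report the sizes of these encodings as $O(n^2+m)$ and $O(n^2\log n+m)$. Later, \citet{JL17} showed that $O(\log n\log d)$ bits per node suffice for a progress measure. Guessing these bits gives a SAT encoding of size $O(m\log n\log d)$. We regard that bound as theirs, and our guarded encodings without an oracle use a version of their coding. General reductions from random access machines to SAT also have polylogarithmic overhead \citep{R91,KPS26}. A recent preprint reports strongly polynomial bounds for solving parity games \citep{SP26}. A fast solver does not settle our question, since our ground encodings represent \emph{all} winning positional strategies and our non-ground programs are fixed before the game is known.

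The connection between stable models and acyclicity constraints is well established \citep{GJR14,BGJKS16}, and the acyclicity test that we use is standard. It handles strict inequalities. Our addition is the treatment of equalities and weak inequalities at constant cost. The idea that the order of derivation can store data is used by \citet{H23} to reduce treewidth. Known separations of normal programs from SAT concern modular translations \citep{Jan06}, translations without new atoms \citep{LR06}, or treewidth \citep{H22}. The last two depend on complexity assumptions.

The interval certificates of Section~\ref{sec:ground} come from the usual recursive decomposition into strongly connected components, and resemble the weak topological orderings of \citet{B93}. Checking records by rearranging them is a standard device in quasi-linear simulations \citep{GS89}. Our guarded programs are close to Datalog LITE \citep{GGV02}, with unstratified negation and cardinality atoms added.

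The lower bound is closest in spirit to those for distance labels in trees \citep{GPPR04} and for the distributed verification of minimum spanning trees \citep{KK07}. The recurrence in our final proof is an entropy version of the doubling argument of Gavoille et al. For parity games, \citet{CDFJLP19} prove quasi-polynomial lower bounds on universal trees and separating automata. These results do not directly cover logic programs. A program need not compute a progress measure, and it can communicate through global atoms, through priorities, and along a successor relation on all nodes. The splicing argument of Section~\ref{sec:lower} deals with these channels.

\section{Preliminaries: Logic Programs and Parity Games}\label{sec:prelim}

Logarithms have base two. A \emph{normal program} consists of rules $a\lrule l_1\land\dots\land l_r$, where $a$ is an atom and the $l_i$ are literals, and of \emph{constraints}, which have an empty head. We assume familiarity with stable models. The \emph{size} of a ground program is its number of atom occurrences. A choice rule $\{a\}\lrule F$ abbreviates $a\lrule F\land\lnot\bar a$ and $\bar a\lrule F\land\lnot a$, with $\bar a$ new. A rule $a\lrule c\le\#\{b_1,\dots,b_r\}$ stands for the rules that derive $a$ from any $c$ of the $b_i$. A counter expresses it in size $O(cr)$.

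A ground program is \emph{tight} if its positive dependency graph is acyclic. Its stable models are then its supported models \citep{F94}. Tight programs and CNF formulas with auxiliary variables translate into each other in linear size.

\emph{Parameters} of a program are atoms that occur in no head and whose values are supplied as facts. When one program defines the parameters of another and does not depend on it, we evaluate their union in two steps, as the splitting theorem permits \citep{LT94}. A \emph{combined program} is a pair $(\PP_g,\PP_t)$ of normal programs whose common atoms are parameters of $\PP_t$. Its \emph{stable-unstable models} are those stable models $I$ of $\PP_g$ for which $\PP_t$ has no stable model when its parameters are set as in $I$ \citep{BJT16}.

A \emph{parity game} $G$ has a finite digraph $(V,A)$ without sinks, an initial node $v_0$, a partition of $V$ into existential and universal nodes, and priorities $\Omega:V\to\mathbb N$. The owner of the current node chooses the next one. The existential player wins if the least priority seen infinitely often is even. We write $n=|V|$, $m=|A|$ and $d=|\Omega(V)|$, so $d\le n\le m$. A node is even or odd according to its priority. A set $B\subseteq A$ is \emph{even} if the least priority on every cycle of $(V,B)$ is even.

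We identify a \emph{positional strategy} with a set $S\subseteq A$ that contains one outgoing arc of each existential node and all outgoing arcs of the universal nodes. It is winning iff the arcs reachable from $v_0$ in $(V,S)$ form an even set. If the existential player wins at all, some positional strategy is winning \citep{EJ91}.

\begin{definition}[Encoding]
A ground program \emph{encodes} $G$ if the sets $\{(u,v)\mid\pr{move}(u,v)\in I\}$, for its stable models $I$, are exactly the winning positional strategies. It \emph{decides} $G$ if it has a stable model just when the existential player wins. For combined programs, we use stable-unstable models instead.
\end{definition}

The \emph{elements} of a game are its nodes and its priorities, taken to be disjoint. The game is presented by the following \emph{input facts}:
\begin{itemize}
\item $\pr{dom}(x)$ for all elements, $\pr{num}(p)$ for priorities, and $\pr{odd}(p)$ for odd priorities;
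\item $\pr{node}(v)$, $\pr{existNode}(v)$, $\pr{univNode}(v)$, $\pr{init}(v_0)$, $\pr{arc}(u,v)$ and $\pr{omega}(v,\Omega(v))$, with the evident meanings;
\item $\pr{succ}(x,y)$ for consecutive entries of a list of all elements, in which the priorities come first, in increasing order, and the nodes follow in an order supplied with the game.
\end{itemize}
There are $O(m)$ input facts. All our encodings share the generator
\[
\PP_g=\left\{\begin{array}{l}
\{\pr{move}(X,Y)\}\lrule\pr{arc}(X,Y).\\
\lrule\pr{arc}(X,Y)\land\pr{univNode}(X)\land\lnot\pr{move}(X,Y).\\
\pr{deg}_c(X)\lrule\pr{dom}(X)\land c\le\#\{\pr{move}(X,Y):\pr{arc}(X,Y)\}.\quad(c=1,2)\\
\lrule\pr{existNode}(X)\land\lnot\pr{deg}_1(X).\qquad
\lrule\pr{existNode}(X)\land\pr{deg}_2(X).\\
\{\pr{r}(X)\}\lrule\pr{node}(X).\qquad \lrule\pr{init}(X)\land\lnot\pr{r}(X).\\
\pr{live}(X,Y)\lrule\pr{arc}(X,Y)\land\pr{move}(X,Y)\land\pr{r}(X).\\
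\lrule\pr{arc}(X,Y)\land\pr{live}(X,Y)\land\lnot\pr{r}(Y).
\end{array}\right\}
\]
Its ground instance is tight and has size $O(m)$. It chooses a positional strategy and a set $\pr{r}$ that contains $v_0$ and is closed under the strategy. The strategy is winning iff $\pr{r}$ can be chosen so that the live arcs form an even set. To encode a game, it thus remains to check that the set of live arcs is even.

\section{Order Constraints in Normal Programs}\label{sec:order}

We will state our checks in the following intermediate language.

\begin{definition}[Order formula]
An \emph{order formula} $\varphi$ is a Boolean combination of atoms and of comparisons $x<y$ between variables that range over the positive reals. Its size $|\varphi|$ is its number of symbols. A program \emph{checks} $\varphi$ if it has the atoms of $\varphi$ as parameters, and has a stable model for exactly those parameter values that extend to a solution of $\varphi$.
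\end{definition}

We use $x\le y$ and $x=y$ as abbreviations. Suppose that integer values from $\{1,\dots,2^r\}$ suffice whenever given truth values extend to a solution. Then $\varphi$ is checked by a tight program of size $O(r|\varphi|)$, which chooses $r$ bits for each variable and evaluates a comparator circuit for each comparison. We call this the \emph{binary translation}. Positive recursion removes the factor $r$.

\begin{theorem}\label{thm:order}
Every order formula $\varphi$ is checked by a normal program of size $O(|\varphi|)$.
\end{theorem}

\begin{proof}
Consider first a digraph in which each edge $e$ is switched on by a parameter $\pr{act}_e$. Take the following rules for every edge $e$ from $x$ to $y$ and every vertex $z$:
\begin{equation}\label{eq:acyc}
\pr{ok}_e\lrule\lnot\pr{act}_e.\qquad
\pr{ok}_e\lrule\pr{done}_x.\qquad
\pr{done}_z\lrule\bigwedge_{e\text{ enters }z}\pr{ok}_e.\qquad
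\lrule\lnot\pr{done}_z.
\end{equation}
The atom $\pr{done}_z$ is derivable iff no active cycle reaches $z$. So these rules, of linear size, have a stable model iff the active edges are acyclic.

Let $x_1,\dots,x_N$ be the variables of $\varphi$. For each occurrence of a comparison between $x$ and $y$, our program chooses one of the outcomes $x<y$, $x=y$ and $y<x$. It evaluates $\varphi$ under these outcomes, with one atom per subformula, and requires the result to be true. Call the connected components of the chosen equalities \emph{classes}. The outcomes can be realized by numbers iff the chosen strict inequalities form no cycle on the classes, where loops count as cycles.

To test this, the program chooses some variables as \emph{roots}. For each chosen equality, it may declare either side a \emph{parent} of the other. It requires every variable that is not a root to have a parent. Finally, it applies \eqref{eq:acyc} to a graph with six vertices $x^-,x^+,x^{lo},x^{hi},x^{in},x^{out}$ per variable and the following edges:
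\[
\begin{array}{l|l|l}
\text{active if}&\text{first part}&\text{second part}\\ \hline
\text{always}&x^-\to x^+,\quad x_i^+\to x_{i+1}^-,\quad x^{lo}\to x^{hi}&\\
x\text{ is a root}&x^-\to x^{lo},\quad x^{hi}\to x^+&x^{in}\to x^{out}\\
x\text{ is a parent of }y&x^{lo}\to y^{lo},\quad y^{hi}\to x^{hi}&y^{in}\to x^{in},\quad x^{out}\to y^{out}\\
x=y\text{ is chosen}&x^{lo}\to y^{hi},\quad y^{lo}\to x^{hi}&\\
x<y\text{ is chosen}&&x^{out}\to y^{in}
\end{array}
\]
The whole program has size $O(|\varphi|)$.

Suppose that the active edges are acyclic. Then so is the parent relation, and every variable has an ancestor, possibly itself, that is a root. Let $x$ and $y$ be identical or joined by a chosen equality, and let $r$ and $s$ be root ancestors of $x$ and $y$. There is a path
\[
s^-\to s^{lo}\to^* y^{lo}\to x^{hi}\to^* r^{hi}\to r^+ .
\]
If $r$ preceded $s$ in $x_1,\dots,x_N$, a path from $r^+$ to $s^-$ would close a cycle. By symmetry, $r=s$. Hence all members of a class have the same root ancestor $r$, and $x^{in}\to^*r^{in}\to r^{out}\to^*y^{out}$ for all $x,y$ in that class. A cycle of strict inequalities on the classes would therefore give an active cycle. So the outcomes are realizable.

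Conversely, take the outcomes from a solution of $\varphi$, and take roots and parents from a rooted spanning tree of each class. The two parts of the graph have no vertex in common, and we order each topologically. For the first part, start with $x_1^-,x_1^+,x_2^-,x_2^+,\dots$. For each root $r$, insert between $r^-$ and $r^+$ the $lo$-vertices of its class by increasing depth, followed by the $hi$-vertices by decreasing depth. For the second part, list the classes by nondecreasing value. Within a class, list the $in$-vertices by decreasing depth, followed by the $out$-vertices by increasing depth. Every active edge points forward.
\end{proof}

\begin{example}
The formula $x_1=x_2\land x_1<x_2$ has no solution. If both variables are made roots and no parents are declared, the second part of the graph is nevertheless acyclic. The first part rejects this choice through the cycle $x_1^+\to x_2^-\to x_2^{lo}\to x_1^{hi}\to x_1^+$.
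\end{example}

\section{Ground Encodings without an Oracle}\label{sec:ground}

A progress measure requires a comparison of two tuples at every arc. The following certificate requires a single comparison of numbers.

\subsection{Nestings}

\begin{definition}[Nesting]
A \emph{nesting} of $B\subseteq A$ assigns to each node $v$ numbers $\alpha(v)<\beta(v)$, all $2n$ of them distinct, such that
\begin{enumerate}
\item[(N1)] if $\alpha(u)<\beta(w)<\beta(u)$, then $\Omega(u)\le\Omega(w)$;
\item[(N2)] for $(u,v)\in B$, we have $\alpha(u)<\beta(v)$ if $u$ is even, and $\beta(u)<\beta(v)$ if $u$ is odd.
\end{enumerate}
\end{definition}

Fix a list $u_1,\dots,u_n$ of the nodes by nondecreasing priority. A nesting is \emph{regular} if, for all $i<j$, the interval $[\alpha(u_j),\beta(u_j)]$ is either disjoint from the interval of $u_i$ or contained in it. This condition implies (N1).

\begin{lemma}\label{lem:nest}
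A set of arcs that has a nesting is even. Every even set of arcs has a regular nesting.
\end{lemma}

\begin{proof}
Take a nesting, and suppose that the least priority of some cycle is attained at an odd node $w$. By (N2), $\beta$ increases along the arc leaving $w$. So the cycle also has an arc $(u,v)$ with $\beta(v)\le\beta(w)<\beta(u)$. By (N2), $u$ is even and $\alpha(u)<\beta(v)$. Now (N1) gives $\Omega(u)\le\Omega(w)$. The parities differ, so the inequality is strict, a contradiction.

For the second claim, we use induction on the number of nodes. If the graph has several strongly connected components, place their regular nestings side by side in topological order. Then $\beta$ increases along every arc between components. If the graph is strongly connected, let $z$ be its first node in the list. Take a regular nesting of the other nodes and enclose it in the interval of $z$. Arcs from other nodes to $z$ satisfy (N2) because $\beta(z)$ is largest. If $z$ has an outgoing arc, then it has the least priority on some cycle and is even. So its outgoing arcs satisfy (N2) as well.
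\end{proof}

\subsection{The Encoding}

Condition (N1) concerns all pairs of nodes. We verify it by a single sweep over the endpoints of the intervals.

\begin{theorem}\label{thm:ground}
Every parity game is encoded by a ground normal program of size $O(\min\{m+n\log n,\,dm\})$ and by a tight one of size $O(m\log n+n\log^2n)$. Both can be constructed in polynomial time.
\end{theorem}

\begin{proof}
We give order formulas that can be satisfied, for a given set of live arcs, iff that set is even. An encoding then consists of the ground instance of $\PP_g$, choice rules for the other atoms of the formula, and a program that checks the formula.

For the first formula, add isolated nodes to the graph of live arcs so that $n$ is a power of two. Use variables $\alpha(v),\beta(v),\kappa(v),\pi(v)$ for each node, with the following conditions.
\begin{enumerate}
\item $\kappa(u_1)<\dots<\kappa(u_n)$, and $\alpha(v)<\beta(v)$ and $\pi(v)<\kappa(v)$ for every $v$.
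\item Every live arc satisfies (N2).
\item The $2n$ triples $(\alpha(v),\pi(v),\kappa(v))$ and $(\beta(v),\kappa(v),\pi(v))$ can be arranged in a sequence $(t_j,y_j,z_j)_{j\le 2n}$ with $t_j<t_{j+1}$ and $z_j=y_{j+1}$ for all $j<2n$.
\end{enumerate}
The first two conditions have size $O(m)$. For the third, take a network of $O(n\log n)$ binary switches that realizes every permutation of $2n$ inputs \citep{W68}. Give each wire three variables and each switch one atom. The atom determines whether the two outgoing triples equal the incoming ones in the same or in the opposite order. The resulting formula has size $O(m+n\log n)$.

If the live arcs form an even set, take a regular nesting with endpoints $1,\dots,2n$ and put $\kappa(u_i)=i+1$. Let $\pi(v)$ be the $\kappa$-value of the innermost interval properly containing that of $v$, or $1$ if there is none. Sort the triples by their first entries. Then $z_j$ and $y_{j+1}$ both equal the $\kappa$-value of the innermost interval covering $(t_j,t_{j+1})$, or $1$ if there is none. So all conditions hold, with values in $\{1,\dots,2n\}$.

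Conversely, take any solution. Form a graph on numbers with an edge $e_v$ between $\pi(v)$ and $\kappa(v)$ for each node $v$. Every number is the upper end of at most one edge. Condition~3 describes a walk that uses each $e_v$ exactly twice, upwards at time $\alpha(v)$ and downwards at time $\beta(v)$. Fix $u$, and let $U$ consist of the numbers from which $\kappa(u)$ is reached by zero or more downward steps. The only edge leaving $U$ is $e_u$, so the walk stays in $U$ between times $\alpha(u)$ and $\beta(u)$. If $\alpha(u)<\beta(w)<\beta(u)$, it follows that $\kappa(w)\in U$. Hence $\kappa(u)\le\kappa(w)$, and so $\Omega(u)\le\Omega(w)$. Thus (N1) holds, and the set of live arcs is even by Lemma~\ref{lem:nest}.

Theorem~\ref{thm:order} now gives the bound $O(m+n\log n)$, and the binary translation gives the tight program.

The second formula expresses an ordinary progress measure. For each odd priority $p$, take variables $x_p(v)$. For every live arc $(u,v)$ with $\Omega(u)\ge p$, require $x_p(u)\le x_p(v)$, strictly if $\Omega(u)=p$. Such inequalities are solvable iff no cycle among them contains a strict one, that is, iff no live cycle has least priority $p$. The formula has size $O(dm)$, and Theorem~\ref{thm:order} applies again.
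\end{proof}

Order formulas belong to difference logic. The proof therefore also gives a difference logic encoding of size $O(m+n\log n)$.

\section{Guarded Programs}\label{sec:guarded}

The network in Theorem~\ref{thm:ground} has no counterpart in the input. A program such as $\PP_g$ is different: its ground rules follow the input facts. We now define this style of modeling.

\begin{definition}[Guarded program]
A \emph{guarded program} has no constants or function symbols. Its predicates are input predicates or \emph{auxiliary} predicates of arity at most two. Each rule has one of the forms
\begin{align}
a&\lrule g\land l_1\land\dots\land l_r,\tag{G1}\\
p(X)&\lrule\pr{dom}(X)\land\bigl(q(X,Y):e(X,Y)\bigr),\tag{G2}\\
p(X)&\lrule\pr{dom}(X)\land c\le\#\{q(X,Y):e(X,Y)\}.\tag{G3}
\end{align}
In (G1), the head is an auxiliary atom or is empty. The \emph{guard} $g$ is an input atom that contains all variables of the rule, and is omitted if there are none. Each $l_i$ is a literal or a \emph{built-in test}, meaning an arbitrary fixed condition on the elements substituted for the variables and, in the case of nodes, on their priorities.

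In (G2) and (G3), $p$ and $q$ are auxiliary, $p$ occurs in no other head, $e$ is an input predicate, and $c\ge1$. The arguments of $q$ and $e$ may both be reversed. The conditional literal in (G2) denotes the conjunction of $q(X,Y)$ over all $Y$ with $e(X,Y)$.

The \emph{length} of the program is its number of occurrences of atoms and tests, plus the sum of its bounds $c$. A combined program is guarded if both components are, and its length is the sum of theirs.
\end{definition}

The ground instance $\PP(G)$ of a guarded program of length $k$ has size $O(km)$. We say that $\PP$ encodes, decides, or is tight on a class of games if this holds of $\PP(G)$ for every game $G$ in the class, under every order of its nodes.

The parity game encoding of \citet{BJT16} becomes guarded once guards are added, the initial node and the order of priorities are read from the input, and its tests on the number of arcs at a node are written in the form (G3).\footnote{One rule of that encoding ranges over pairs of arcs entering a node. Writing it with a cardinality atom is also what keeps its grounding linear when in-degrees are unbounded.}

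\subsection{With an Oracle}

That encoding uses positive recursion in the tester. This can be avoided.

\begin{proposition}\label{prop:oracle}
One guarded combined program with tight components encodes all parity games.
\end{proposition}

\begin{proof}
Combine $\PP_g$ with
\[
\PP_t=\left\{\begin{array}{l}
\{\pr{pick}(X,Y)\}\lrule\pr{arc}(X,Y)\land\pr{live}(X,Y).\\
\pr{on}(X)\lrule\pr{arc}(X,Y)\land\pr{pick}(X,Y).\\
\lrule\pr{arc}(X,Y)\land\pr{pick}(X,Y)\land\lnot\pr{on}(Y).\\
\pr{two}(X)\lrule\pr{dom}(X)\land2\le\#\{\pr{pick}(Y,X):\pr{arc}(Y,X)\}.\\
\lrule\pr{node}(X)\land\pr{two}(X).\\
\{\pr{high}(P)\}\lrule\pr{num}(P).\qquad
\pr{above}(Q)\lrule\pr{succ}(P,Q)\land\pr{high}(P).\\
\lrule\pr{num}(Q)\land\pr{above}(Q)\land\lnot\pr{high}(Q).\\
\lrule\pr{omega}(X,P)\land\pr{on}(X)\land\lnot\pr{high}(P).\\
\pr{bad}\lrule\pr{omega}(X,P)\land\pr{on}(X)\land\pr{odd}(P)\land\lnot\pr{above}(P).\\
\lrule\lnot\pr{bad}.
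\end{array}\right\}
\]
The picked arcs join nodes in $\pr{on}$, and give each of them out-degree at least one and in-degree at most one. So they form disjoint cycles. The set $\pr{high}$ is closed upwards and contains all priorities on these cycles. The atom $\pr{bad}$ holds iff the least member of $\pr{high}$ is odd and occurs on one of them. Hence $\PP_t$ has a stable model iff some live cycle has an odd least priority.
\end{proof}

In particular, completing the two components gives an $\exists\forall$QBF of size $O(m)$ for every game.

\subsection{Without an Oracle}

An \emph{order scheme} is a finite set of implications $g\Rightarrow\psi$. Here $g$ is an input atom, and $\psi$ is an order formula whose atoms have arity at most two and whose numeric variables are terms $x_i(X)$. All arguments in $\psi$ are variables of $g$. The instance of a scheme on a game is the conjunction of the instances of each $\psi$ over the facts matching $g$.

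\begin{lemma}\label{lem:scheme}
The instances of an order scheme of size $k$ are checked by the instances of one guarded normal program of length $O(k)$. If values in $\{1,\dots,2^r\}$ suffice, they are checked by the instances of a tight guarded program of length $O(rk)$.
\end{lemma}

\begin{proof}
Follow the proof of Theorem~\ref{thm:order}. Order the variables $x_i(a)$ first by the position of $a$ along $\pr{succ}$ and then by $i$. The atoms, vertices and edges of the construction fall into $O(k)$ kinds. Each kind has one instance per fact matching some guard, and the ends of an edge belong to elements of that fact. Use one predicate for each kind of atom.

All rules except those for $\pr{done}$ then have the form (G1). In a rule for $\pr{done}$, use one body atom for each kind of incoming edge. If the guard of that kind has two variables, this atom is defined by (G2). Otherwise it is the $\pr{ok}$-atom itself, guarded by $\pr{dom}$, with the edge inactive wherever its own guard fails. The total length is $O(k)$. The binary translation only needs rules of the form (G1).
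\end{proof}

Call a word of real numbers \emph{tapering} if the absolute values of its letters do not increase. For $t>0$, the \emph{truncation} $a|_t$ replaces every letter of absolute value less than $t$ by $0$. Words of equal length are compared lexicographically. For tapering words,
\begin{equation}\label{eq:mono}
a\le b\quad\text{implies}\quad a|_t\le b|_t .
\end{equation}
Indeed, at the first position where $a$ and $b$ differ, either the strict inequality survives, or both letters and all later ones become $0$.

The next lemma is a form of the succinct tree coding of \citet[Lemma~1]{JL17}. We include a proof for this form.

\begin{lemma}\label{lem:code}
Let $n\le2^h$ and let $g_1,\dots,g_{n-1}$ be positive integers. There are tapering words $a^1<\dots<a^n$ of length $h$, with absolute values in $\{1,g_1,\dots,g_{n-1}\}$, such that for all $i<j$ and $t\ge2$,
\[
a^i|_t=a^j|_t\quad\text{iff}\quad\max\{g_i,\dots,g_{j-1}\}<t .
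\]
\end{lemma}

\begin{proof}
We use induction on $h$. If $n=1$, take a word of ones. Otherwise let $c=\lceil n/2\rceil$. The first letter of $a^i$ is $f_i=-\max\{g_i,\dots,g_c\}$ for $i\le c$, and $f_i=\max\{g_c,\dots,g_{i-1}\}$ for $i>c$. These letters are nondecreasing. The indices with a given first letter $f$ form a run of length at most $2^{h-1}$, and $g_l\le|f|$ whenever $l$ and $l+1$ lie in this run. Obtain the remaining letters by applying the induction hypothesis to each run.

The words are tapering and increasing, and the equivalence holds within each run. If $i<j$ lie in different runs, the definition of $f$ gives $\max\{g_i,\dots,g_{j-1}\}=\max\{|f_i|,|f_j|\}$. If this number is less than $t$, both truncations consist of zeros. Otherwise their first letters differ.
\end{proof}

\begin{theorem}\label{thm:upper}
For $2\le d\le n$, the games with at most $n$ nodes and at most $d$ priorities are encoded by a guarded normal program of length $O(\log n)$, and by a tight guarded program of length $O(\log n\log d)$.
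\end{theorem}

\begin{proof}
Let $h=\lceil\log n\rceil$. Use terms $t(X),x_1(X),\dots,x_h(X)$ and atoms $o(X),s_1(X),\dots,s_h(X)$. Let $a(X)$ be the word whose $j$th letter has absolute value $x_j(X)$ and sign given by $s_j(X)$. Consider the scheme
\begin{align*}
\pr{succ}(P,Q)&\Rightarrow\bigl(\pr{num}(Q)\Rightarrow t(Q)<t(P)\bigr),\\
\pr{omega}(X,P)&\Rightarrow t(X)=t(P)\land\bigl(o(X)\Leftrightarrow\pr{odd}(P)\bigr),\\
\pr{node}(X)&\Rightarrow x_1(X)\ge\dots\ge x_h(X),\\
\pr{arc}(X,Y)&\Rightarrow\bigl(\pr{live}(X,Y)\Rightarrow a(X)|_{t(X)}\le a(Y)|_{t(X)}\bigr),\\
\pr{arc}(X,Y)&\Rightarrow\bigl(\pr{live}(X,Y)\land o(X)\Rightarrow a(X)|_{t(X)}<a(Y)|_{t(X)}\bigr).
\end{align*}
The order of two truncated letters is determined by their signs and by comparisons among $x_j(X)$, $x_j(Y)$ and $t(X)$. So the scheme can be written in size $O(h)$.

Suppose that its instance has a solution. On a live cycle, let $w$ have the least priority, so that $t(w)$ is the largest $t$-value there. Truncating the inequalities of the cycle further at $t(w)$ and using \eqref{eq:mono}, we see that $a(v)|_{t(w)}$ never decreases along the cycle. If $w$ were odd, it would increase strictly on leaving $w$. Hence the set of live arcs is even.

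Conversely, suppose that this set is even. Take a nesting and list the nodes as $v_1,v_2,\dots$ by increasing $\beta$. Choose $t$ and $o$ to satisfy the first two lines, with $t$-values in $\{2,\dots,d+1\}$. Put $g_i=t(v_i)$ if $v_i$ is odd and $g_i=1$ otherwise, and let $a(v_i)$ be the word $a^i$ of Lemma~\ref{lem:code}. Consider a live arc $(v_i,v_j)$.

If $i<j$, the weak inequality follows from \eqref{eq:mono}. It is strict when $v_i$ is odd, because then $g_i=t(v_i)$. If $j\le i$, then $v_i$ is even and $\alpha(v_i)<\beta(v_j)$, by (N2). By (N1), every odd $v_l$ with $j\le l<i$ has a larger priority than $v_i$. So $g_l<t(v_i)$ whenever $j\le l<i$, and the two truncations are equal.

Thus the instance has a solution with values in $\{1,\dots,d+1\}$. Apply Lemma~\ref{lem:scheme}, and add $\PP_g$ and choice rules for $o$ and the $s_j$.
\end{proof}

\section{Lower Bounds for Guarded Programs}\label{sec:lower}

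Throughout this section, $\PP$ is a guarded normal program of length $k$ that decides all games with at most $n$ nodes and at most $d$ priorities. We show that if $k$ is too small, stable models for two games won by the existential player can be spliced into a stable model for a game that this player loses.

\subsection{Rankings}

We first express stability by local equations. Put $\delta=0$ when proving the bound for tight programs, and $\delta=1$ otherwise. Let $\lambda$ map the ground auxiliary atoms of a game to $\mathbb N\cup\{\infty\}$, where $\infty$ stands for false.

The \emph{value} of an instance of (G1) is $\infty$ if one of its input literals or tests fails, or if $\lambda$ is finite on one of its negated auxiliary atoms. Otherwise it is the maximum of $\lambda$ over its positive auxiliary body atoms, with $\max\emptyset=0$. Every ground auxiliary atom has a list of \emph{entries}, from which a value is \emph{selected}.
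\begin{itemize}
\item For an atom $p(x)$ defined by (G2) or (G3), there is an entry $\lambda(q(x,y))$ for each fact $e(x,y)$, with arguments reversed if the rule says so. For (G2) we select the greatest entry, or $0$ if there is none. For (G3) we select the $c$th least, or $\infty$ if there are fewer than $c$.
\item For any other atom, the entries are the values of the instances of (G1) with that head whose guard, if present, is an input fact. We select the least entry, or $\infty$ if there is none.
\end{itemize}
The fact $e(x,y)$, or the guard, is the \emph{source} of the entry. We call $\lambda$ a \emph{ranking} if all instances of constraints have value $\infty$, and the rank $\lambda(a)$ of every atom is $\delta$ plus its selected value.

\begin{lemma}\label{lem:rank}
For the games under consideration, $\PP(G)$ has a stable model iff it has a ranking. In that case it has a ranking with all ranks in a fixed set of at most $2^\rho$ values, where $\rho=1$ if $\delta=0$, and $\rho=\log(4kn^2+1)$ if $\delta=1$.
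\end{lemma}

\begin{proof}
Given a stable model, assign to each true atom the stage at which it is derived from the reduct, counting from $1$. This is a ranking for $\delta=1$. There are at most $k(2n)^2$ ground atoms, which bounds the stages. Replacing all finite ranks by $0$ gives a ranking for $\delta=0$.

Conversely, the atoms of finite rank form a supported model. If $\delta=1$, each has a supporting rule whose positive body atoms have smaller ranks, so the model is stable. If $\delta=0$, it is stable by tightness.
\end{proof}

Given a ranking, \emph{mark} in each list a least entry for (G1), a greatest entry for (G2), and $c$ least entries for (G3). If a list is too short, mark all of it. At most $k$ entries of a list are marked. The unmarked entries are at least the selected value for (G1) and (G3), and at most that value for (G2). This gives the following exchange property.
\begin{quote}
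$(*)$ If two lists for the same atom have the same selected value, then deleting unmarked entries from the first and inserting unmarked entries of the second does not change that value.
\end{quote}

\subsection{A Family of Games}

Fix positive integers $h$ and $M$, and put
\[
D=2hM+1,\qquad R=2k^2(2^h+D)+1 .
\]
Let $\xi$ map the binary strings of length less than $h$ to $\{0,\dots,M-1\}$, and write $\ell_\xi(z)=|z|M+\xi(z)$. The game $G_\xi$ has the following nodes, all of them universal.
\begin{itemize}
\item \emph{Tree nodes} are the binary strings of length at most $h$, with arcs in both directions between parents and children. The root is initial. An inner node $z$ has priority $2\ell_\xi(z)$, and the leaves have priority $2hM$.
\item For each $i<h$, $s\in\{0,1\}^{h-i-1}$ and $r\in\{1,\dots,R\}$, there is a \emph{segment} $W_{i,s,r}$. It contains one \emph{probe} $w$ for each $z\in\{0,1\}^i$, with priority $2\ell_\xi(z)+1$ and arcs $z0s\to w\to z1s$.
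\item For each $p<D$, there is a \emph{spare node} with priority $p$, an arc to the root, and no incoming arc.
\end{itemize}
The spare nodes ensure that the priorities are always $0,\dots,D-1$. The nodes are ordered independently of $\xi$: first the leaves, then the inner nodes, then the segments one after another, and finally the spare nodes. Thus only the $\pr{omega}$-facts depend on $\xi$. We assume for now that $D\le d$ and that there are at most $n$ nodes.

\begin{lemma}\label{lem:games}
The existential player wins $G_\xi$. If the priorities of some probes are changed, and a probe for $z$ receives an odd priority less than $2\ell_\xi(z)$, then this player loses.
\end{lemma}

\begin{proof}
Priorities increase from the root of the tree to its leaves. Suppose that a cycle of $G_\xi$ has an odd least priority, attained at a probe $w$ for $z$. The tree nodes of priority greater than $2\ell_\xi(z)$ form disjoint complete subtrees, which we order from left to right. All tree nodes of the cycle lie in them. A tree arc of the cycle stays within a subtree, and passing through a probe never leads to an earlier subtree. Passing through $w$ leads to a later one, because the lowest common ancestor $z$ of its two leaves lies in none of them. So the cycle cannot close.

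For the second claim, pass through the altered probe from $z0s$ to $z1s$, and return through the tree via $z$. This cycle is reachable, and its least priority is that of the probe.
\end{proof}

\subsection{Splicing}

For each $\xi$, fix a ranking $\lambda_\xi$ of $\PP(G_\xi)$ as in Lemma~\ref{lem:rank}, together with its marks. An atom is \emph{at} an element $x$ if it has arguments and all of them equal $x$. Call an atom \emph{shared} if it has no arguments or is at a leaf or a priority.

There are at most $k(2^h+D)$ shared atoms. Each has at most $k$ marked entries, and a source mentions nodes of at most two segments. So fewer than $R$ segments are mentioned by sources of marked entries of shared atoms. Call the other segments \emph{idle} for $\xi$. The \emph{links} of a segment are the two $\pr{succ}$-facts with exactly one argument in it. We record the following data about $\xi$.
\begin{itemize}
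\item $\Gamma$ consists of the ranks of the atoms without arguments and of the atoms at priorities.
\item $L_{i,s}$, for $i\le h$ and $s\in\{0,1\}^{h-i}$, consists of the ranks of the atoms at the leaves $ys$ with $y\in\{0,1\}^i$.
\item $C_{i,s}$, for $i<h$ and $s\in\{0,1\}^{h-i-1}$, contains the least $r$ for which $W_{i,s,r}$ is idle. For each link of that segment, it also contains the priorities of its two nodes and the ranks of all atoms whose arguments are among these nodes.
\end{itemize}
Write $\xi_i$ for the restriction of $\xi$ to strings of length $i$.

\begin{lemma}\label{lem:splice}
The values of $\Gamma$, $L_{i+1,s}$ and $C_{i,s}$ determine $\xi_i$.
\end{lemma}

\begin{proof}
Suppose that $\xi$ and $\xi'$ give the same three values. Then the segment $W$ named by $C_{i,s}$ is idle for both. Let $G$ be $G_\xi$ with the priorities in $W$ taken from $G_{\xi'}$. Let $\lambda$ agree with $\lambda_{\xi'}$ on atoms with an argument in $W$, and with $\lambda_\xi$ on all others. We claim that $\lambda$ is a ranking of $\PP(G)$.

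The facts of $G$ that do not mention $W$ are those of $G_\xi$, and they give the same entries and constraint values as there. The same holds for rules without variables.

The facts of $G$ that mention $W$ are those of $G_{\xi'}$. An argument of such a fact outside $W$ is a priority, a leaf covered by $L_{i+1,s}$, or a node of a link. In each case the recorded data ensure that $\lambda$ agrees with $\lambda_{\xi'}$ on all atoms over the arguments of the fact, including atoms without arguments. Input literals and tests on these arguments also evaluate as in $G_{\xi'}$. So these facts give the same entries and constraint values as in $G_{\xi'}$. The two links give the same entries in all three games.

All constraints therefore have value $\infty$. It remains to check the equation of each atom $a$.
\begin{enumerate}
\item Suppose that $a$ has an argument in $W$. Then all its sources mention $W$, so its rank and its list are as in $G_{\xi'}$.
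\item Suppose that $a$ is covered by $\Gamma$ or $L_{i+1,s}$. Then it is shared and has the same rank for $\xi$ and $\xi'$. Its list arises from the list for $\xi$ by replacing the entries whose sources mention $W$ with those for $\xi'$. All these entries are unmarked, since $W$ is idle for both. So $(*)$ applies.
\item In every other case, a source of $a$ that mentions $W$ must be a link. So the rank and the list of $a$ are as in $G_\xi$.
\end{enumerate}
This proves the claim. By Lemma~\ref{lem:rank} and the correctness of $\PP$, the existential player wins $G$. Lemma~\ref{lem:games} then gives $\xi'(z)\ge\xi(z)$ for all $z$ of length $i$. By symmetry, $\xi_i=\xi'_i$.
\end{proof}

\subsection{Counting}

By Lemma~\ref{lem:splice}, the ranks at the leaves carry information about every level of the tree. We now show that these contributions add up.

\begin{theorem}\label{thm:lower}
Let $\log^2n\le d\le n$. A guarded normal program that decides all games with at most $n$ nodes and at most $d$ priorities has length $\Omega(\log d)$. If it is tight on these games, it has length $\Omega(\log n\log d)$.
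\end{theorem}

\begin{proof}
We may assume that $n$ is large and that $k\le\log^2n$. Put
\[
h=2\lfloor(\log n)/6\rfloor,\qquad d^*=\min\{d,2^{h/4}\},\qquad M=\lfloor\sqrt{d^*}\rfloor .
\]
Then $2^h=\Theta(n^{1/3})$, $d^*\ge\log^2n$, and $\log M=\Omega(\log d)$. Moreover, $D\le\frac23d^*+1\le d^*\le d$. The number of nodes is $2^{h+1}-1+h2^{h-1}R+D=O(n^{2/3}\log^5n)$, which is at most $n$. So Lemma~\ref{lem:splice} applies.

Choose $\xi$ uniformly at random, let $H$ denote Shannon entropy, and put $b=k\rho$. There are at most $k$ atoms at an element and at most $4k$ over a pair of elements. Hence $H(L_{i,s})\le2^ib$, and
\[
H(\Gamma)+H(C_{i,s})\le\eta,\qquad\text{where }\eta=(D+8)b+\log R+4\log D .
\]
Write $\xi_{<i}$ for $(\xi_0,\dots,\xi_{i-1})$ and define
\[
\mu_i=2^{-i}\max_s H(L_{i,s}\mid\Gamma,\xi_{<i})\qquad(0\le i\le h).
\]
Then $0\le\mu_i\le b$. Fix $i<h$, let $s$ attain the maximum for $\mu_{i+1}$, and put $L=L_{i+1,s}$. Since $L$ consists of $L_{i,0s}$ and $L_{i,1s}$,
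\begin{align*}
2^{i+1}\mu_i&\ge H(L\mid\Gamma,\xi_{<i})\\
&=H(L\mid\Gamma,\xi_{<i+1})+H(\xi_i\mid\Gamma,\xi_{<i})-H(\xi_i\mid L,\Gamma,\xi_{<i})\\
&\ge2^{i+1}\mu_{i+1}+\bigl(2^i\log M-H(\Gamma)\bigr)-H(C_{i,s}).
\end{align*}
The last step uses the independence of $\xi_i$ and $\xi_{<i}$ for the middle term, and Lemma~\ref{lem:splice} for the final term. Thus $\mu_i\ge\mu_{i+1}+\frac12\log M-\eta/2^{i+1}$. Summing over $h/2\le i<h$ gives
\[
b\ge\frac h4\log M-\frac{\eta}{2^{h/2}} .
\]
Since $\rho=O(\log n)$, we have $\eta=O(2^{h/4}\log^3n)$, and the last term tends to zero. Therefore $k\rho=\Omega(\log n\log d)$. The two claims follow from $\rho=O(\log n)$ and, in the tight case, $\rho=1$.
\end{proof}

Taking $d=n$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}, and adding Proposition~\ref{prop:oracle}, we obtain the table in the introduction.

\begin{corollary}
The least length of a guarded program that encodes all parity games with at most $n$ nodes is $\Theta(1)$ for combined programs, $\Theta(\log n)$ for normal programs, and $\Theta(\log^2n)$ for tight programs. The same holds for programs that merely decide these games. In particular, no single guarded normal program decides all parity games.
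\end{corollary}

\section{Conclusion}\label{sec:concl}

We have studied what an oracle saves on a problem that does not require one. Ground normal programs encode parity games within an additive term $O(n\log n)$ of linear size, and in linear size when the number of priorities is bounded. Among guarded programs, the oracle saves exactly a logarithmic factor in length over normal programs, and these save another over tight programs. The translation of order constraints behind the upper bounds is independent of parity games and applies to any encoding that only copies and compares numbers.

Two questions remain open. We do not know whether sparse games with many priorities have ground normal encodings of linear size. For guarded normal programs, our bounds $\Omega(\log d)$ and $O(\log n)$ meet when $d\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$, but they leave a gap for fewer priorities. Finally, all our results concern size, and we have not evaluated how solvers perform on the new encodings.

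\end{document}
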